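# Reducing Adaptive Control Schemes to Stationary Control Laws Without a Model: A Three-Quarters Power Law

Claude

*Autonomous unpublished manuscript*

Abstract—**We consider a controlled Markov chain with $k$ states, $l$ controls, rewards bounded by one, and mean hitting times at most $\tau$ under every stationary control law. The translation scheme of Agrawal, Teneketzis, and Anantharam divides the first $n$ steps of any adaptive control scheme among the stationary laws. The expected total reward then equals the weighted sum of the mean rewards of these laws, up to an *error* that their argument bounds by a multiple of $l^k$. We ask how small the worst-case *error* can be for a rule that, like theirs, knows neither the transition probabilities nor the rewards. We prove a lower bound of order $\min\{\sqrt n,\,l^{3/4}\}$ for $l\ge8$ and $n\ge6$, which holds already with four states and $\tau=12$. We then construct an off-line rule, which is given $\tau$, whose *error* is at most a polynomial in $\tau$ times $\min\{\sqrt n,\,l^{3/4}\sqrt{\log 2l}\}$. Thus the exponent $k$ can be lowered to $3/4$, up to a logarithmic factor, and no further.**

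## I. Introduction

Consider a Markov chain with $k$ states and $l$ controls which evolves according to

$$\mathcal P\{X_{t+1}=y\mid X_t=x,\ U_t=u,\ X_{t-1},U_{t-1},\cdots\}=P(x,y;u). \tag{1.1}$$

The controls may depend on the whole past, and $J_n=\sum_{t<n}r(X_t,U_t)$ is the total reward. Let $\mu^g$ be the long-run mean reward of a stationary control law $g$. Agrawal, Teneketzis, and Anantharam [1] devised a "translation scheme" which attributes every step to one of the $l^k$ stationary laws. If $T_n^g$ steps are attributed to $g$, then [1, (2.19)]

$$\Big|EJ_n-\sum_g\mu^g\,ET_n^g\Big|\le K \tag{1.2}$$

for every control scheme, with $K$ independent of $n$. This made the bandit methods of [2], [3] applicable to controlled Markov chains, with the stationary laws as arms.

The numbers $T_n^g$ are computed from the states and controls alone, so one rule serves all transition probabilities and all rewards. However, each law contributes a boundary term to $K$, and the resulting bound is of order $l^k$. In this paper we ask for the least constant $K_n$ that any such model-free rule can achieve at time $n$. Suppose that $|r|\le1$ and that all mean hitting times are at most a known number $\tau$. We show that

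$$c\,\min\{\sqrt n,\ l^{3/4}\}\ \le\ K_n\ \le\ C\tau^{C}\min\{\sqrt n,\ l^{3/4}\sqrt{\log 2l}\,\}, \tag{1.3}$$

where $c,C$ are absolute constants. The lower bound requires $k\ge4$, $l\ge8$, $n\ge6$, and $\tau\ge12(k-3)$. The upper bound needs no further condition.

Later work on the loss criterion of [1] has avoided this question. Graves and Lai [4] keep the laws as arms, and use schemes that seldom switch among them. Burnetas and Katehakis [5] and Boone and Maillard [6] count state–control pairs instead of laws. It is classical that the limiting expected frequencies of any scheme are those of a mixture of stationary laws [7], but that mixture depends on the model. To our knowledge, [1] gives the only earlier model-free bound in (1.2) that is independent of $n$ and valid for all schemes.

The question can also be read as one of imitation. A law drawn with probabilities $T_n^g/n$ reproduces the expected reward per unit time of the observed scheme to within $K/n$, for every unobserved reward function. Rajaraman et al. [8] showed that a fixed Markov policy in an episodic problem can be imitated from $N$ independent episodes at the rate $(\log N)/N$, with no dependence on the number of controls. By (1.3), the rate $1/n$ remains available when an adaptive scheme is to be imitated by a stationary law from one trajectory, but a factor $l^{3/4}$ becomes unavoidable. Tuynman, Degenne, and Kaufmann [9] explain how slow mixing obstructs the extraction of a stationary law from a learning algorithm. The obstruction found here is different, since it occurs in a rapidly mixing four-state chain.

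Section II formulates the problem. The lower bound is proved in Section III. The rule giving the upper bound is described and analyzed in Section IV.

## II. The Problem

### A. The System Model

Let $\mathcal X$ and $\mathcal U$ be the sets of states and controls, of sizes $k$ and $l$, and let $\mathcal G=\{g:\mathcal X\to\mathcal U\}$. Write $P(x,u)$ for the row vector $P(x,\cdot\,;u)$, and $P^g$ for the matrix with rows $P(x,g(x))$. Rewards take values in $[-1,1]$. An adaptive control scheme chooses $U_t$ as a function of $X_0,U_0,\cdots,X_t$.

For a stochastic matrix $Q$, let $v^Q_x(y)$ be the mean of $\min\{t\ge1:X_t=x\}$ when $X_0=y$, and put

$$\mathcal Q_\tau:=\{Q:\ v_x^Q(y)\le\tau\ \text{ for all }x,y\}. \tag{2.1}$$

This set is compact, because $v^Q_x(y)$ is lower semicontinuous in $Q$. The model is called *$\tau$-regular* if $P^g\in\mathcal Q_\tau$ for all $g\in\mathcal G$. Every model allowed in [1] is $\tau$-regular for some $\tau$. Since $\sum_x1/v_x^Q(x)=1$, necessarily $\tau\ge k$.

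The letters $c,C$ denote positive absolute constants which may change from line to line. We write $A\lesssim B$ for $A\le C\tau^CB$; this notation absorbs powers of $k$. The norm of a matrix is the largest $\ell_1$ norm of its rows.

### B. Reductions and Their Error

A *reduction* is a rule, depending only on $k,l,\tau,n$, which maps the path $X_0,U_0,\cdots,U_{n-1},X_n$ to numbers $T_n^g\ge0$ with $\sum_gT_n^g=n$. A randomized rule can be replaced by its average, so we allow randomization freely. The *error* of a reduction is

$$\sup\Big|EJ_n-\sum_{g\in\mathcal G}\mu^g\,ET_n^g\Big|, \tag{2.2}$$

where the supremum is over $\tau$-regular models, rewards, initial distributions, and adaptive control schemes. Let $K_n$ be the infimum of the *error* over all reductions.

The best expected reward in $n$ steps is within $2\tau$ of $n\max_g\mu^g$. Hence $K_n$ is also, to within $2\tau$, the best constant in the representation [1, (2.21)] of the loss.

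The most obvious rule gives all the weight to the randomized law that uses the empirical control frequencies at each state. Its error is unbounded even when $k=l=2$. To see this, let the states be independent and uniform on $\{1,2\}$, and let $r(x,u)=1\{x=1,u=2\}$. Use control 1 up to time $n/2$, and switch to control 2 if state 1 has by then occurred more than $n/4$ times. If $N$ is the total number of visits to state 1, the discrepancy is $(J_n/N)(N-n/2)$. By the central limit theorem and uniform integrability, its mean is of order $\sqrt n$.

### C. Relative Values

We collect some standard facts about a $\tau$-regular model (cf. [14]). Fix a state $x_0$, and let $h^g$ be the solution of

$$h^g(x)=r(x,g(x))-\mu^g+P(x,g(x))h^g,\qquad h^g(x_0)=0. \tag{2.3}$$

Fix a state $x$. For $y\neq x$, let $A(y)$ and $V(y)$ be the expected reward and the expected time accumulated under $g$ from $y$ before reaching $x$. Put $A(x)=V(x)=0$. These vectors do not depend on $g(x)$, and $|A|\le V\le\tau$. Moreover,

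$$h^g-h^g(x)=A-\mu^gV,\qquad \mu^g=\frac{r(x,g(x))+P(x,g(x))A}{1+P(x,g(x))V}. \tag{2.4}$$

In particular $|h^g|\le2\tau$.

Let $g'$ agree with $g$ except that $g'(x)=u$, and put $\Delta=\mu^{g'}-\mu^g$. With $Q=P^{g'}$, define

$$\rho=v_x^Q(x),\qquad H=v_x^Q(x_0)\,1\{x\ne x_0\}. \tag{2.5}$$

Then

$$r(x,u)-\mu^g+P(x,u)h^g-h^g(x)=\rho\Delta,\qquad h^{g'}(x)-h^g(x)=H\Delta. \tag{2.6}$$

For the first identity, average $r(\cdot,g'(\cdot))-\mu^g+Qh^g-h^g$ under the stationary distribution of $Q$. This function vanishes off $x$, and $x$ has mass $1/\rho$. The second identity follows from (2.4) evaluated at $x_0$.

Finally, choose $g$ to maximize $\sum_yv_x^{P^g}(y)$, and call the resulting vector $v$. By policy improvement,

$$v(y)\ge1+\sum_{y'\ne x}P(y,y';u)v(y')\qquad\text{for all }y,u. \tag{2.7}$$

By optional stopping, under *any* scheme the conditional mean time to the next visit to $x$ is therefore at most $\tau$.

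## III. A Lower Bound on the *Error*

*Theorem 3.1:* Let $k\ge4$, $l\ge8$, $n\ge6$, and $\tau\ge12(k-3)$. For every reduction there are a $\tau$-regular model, a reward function, and an adaptive control scheme such that

$$EJ_n-\sum_g\mu^gET_n^g\ \ge\ c\,\min\{\sqrt n,\ l^{3/4}\}. \tag{3.1}$$

This remains true if the reduction may also place its weight on randomized stationary laws.

The models used are aperiodic, have a common support, and start from the uniform distribution. We draw the model, the reward, and the scheme at random. The scheme will earn a positive amount on average, while no stationary law will have a positive conditional mean reward given the path.

The scheme runs in phases and uses new controls in each. Two hidden signs enter each reward. The sign $\beta$ influences the length of a phase, and yields a profit which the stationary law of that phase does not share. The sign $\alpha$ penalizes laws that combine controls from different phases. The first device uses an integration by parts reminiscent of the van Trees inequality [10]. The second uses the correlation of a majority with its voters, as does the boosting attack in [11].

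### A. The Chain

It is enough to treat $k=4$. For larger $k$, split state 4 into $k-3$ copies which are entered with equal probabilities. The identity of the copy is independent noise.

From a state $x\in\{1,2\}$, control $u$ leads to state 3 with probability $p_{x,u}\in(0,1)$, and to state 4 otherwise. At states 3 and 4 the reward is zero, and for every control

$$P(3,u)=(\tfrac13,\tfrac13,\tfrac16,\tfrac16),\qquad P(4,u)=(\tfrac16,\tfrac16,\tfrac13,\tfrac13).$$

Any given state is reached within two steps with probability at least $1/6$, or $1/(6(k-3))$ after splitting. So the model is $\tau$-regular.

A randomized stationary law is described by distributions $\sigma_1,\sigma_2$ on $\mathcal U$, used at states 1 and 2. Put

$$S=\sum_{x=1,2}\sum_u\sigma_x(u)p_{x,u}\in[0,2].$$

The balance equations show that states 1 and 2 have the same stationary probability, $z(S)=3/(20-2S)$. Thus

$$\mu^\sigma=z(S)\sum_{x=1,2}\sum_u\sigma_x(u)\,r(x,u). \tag{3.2}$$

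On $[0,2]$ we have $z\ge3/20$ and $z'\ge3/200$. Also $\lambda(S):=z'(S)/z(S)=1/(10-S)$ lies in $[1/10,1/8]$.

### B. The Random Instance

Put

$$L=\min\{\lfloor l/4\rfloor-1,\ \lfloor(n/6)^{2/3}\rfloor\},\qquad m=\lceil2\sqrt L\,\rceil,$$

$$M=C_2m,\qquad f=c_0/\sqrt M,\qquad \eta=C_1f/M. \tag{3.3}$$

Then $L\ge1$, $l\ge4(L+1)$, and $2mL\le n$. We shall choose the absolute constants $c_0$ small, $C_1$ large, and then $C_2\ge2$ large, so that in particular $\eta\le1/2$. Until they are fixed, no other constant depends on them.

*Transitions:* The $p_{x,u}$ are independent with the Beta$(M,M)$ distribution. Any posterior of $p_{x,u}$ is a beta distribution with variance at most $1/M$, and one observation moves its mean by at most $1/M$.

After at most $2m$ observations, both beta parameters lie in $[M,2M]$. By Stirling's formula, the posterior density $q$ is then at most $C\sqrt M$ everywhere. It is also at least $c\sqrt M$ within distance $d=1/(4\sqrt M)$ of its mean $\bar p$. For such a density define

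$$\varphi(p)=\frac{\operatorname{sign}(p-\bar p)\,1\{|p-\bar p|\le d\}}{d^2\,q(p)}.$$

Then $|\varphi|\le C\sqrt M$ and $\int\varphi q=0$. For smooth $G$,

$$\int G\varphi q=\frac1{d^2}\int_0^d\big[G(\bar p+s)-G(\bar p-s)\big]\,ds=G'(\bar p)+O\Big(\frac{\sup|G'''|}{M}\Big). \tag{3.4}$$

*Rewards:* For each $x\in\{1,2\}$, assign distinct controls uniformly at random to the *slots* $(j,\alpha)$, where $1\le j\le L+1$ and $\alpha=\pm1$. Let $\beta_{j,x}$ be independent fair signs. At state $x$, the control in slot $(j,\alpha)$ has reward

$$\tfrac14(\alpha+\beta_{j,x})-\eta\,1\{j\le L\}. \tag{3.5}$$

Controls without a slot have reward $-1$.

*Choice of controls:* There are $L$ phases of length at most $2m$, followed by a last phase which continues to time $n$. A fixed control is used at states 3 and 4. In phase $j$, the scheme uses at state $x\in\{1,2\}$ the control $u_{j,x}$ in slot $(j,\alpha_{j,x})$. Write $p_{j,x}$ for its transition parameter.

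For $i\le L$, let $\psi_{i,x}$ be the sign of $p_{i,x}$ minus the median of its beta posterior at the end of phase $i$. The scheme takes

$$\alpha_{j,x}=-\operatorname{sign}\sum_{i<j}\psi_{i,3-x}, \tag{3.6}$$

with ties broken by a fair coin.

*Length of a phase:* Fix $j\le L$, and let $Z_0,Z_1,\cdots$ be the states in phase $j$. Let $\varphi_s^x$ be the function $\varphi$ belonging to the beta posterior of $p_{j,x}$ after $s$ transitions, evaluated at the true $p_{j,x}$. Let $\lambda_s$ be the value of $\lambda$ at the sum of the two posterior means at that time. For $0\le s\le2m$, put $f_s=f\min\{s,2m-s\}/m$ and

$$F_s^1=f_s\big(1\{Z_s\ne2\}\varphi_s^2-\lambda_s\big),\qquad F_s^2=f_s\,1\{Z_s=2\}\varphi_s^1. \tag{3.7}$$

Let $w_s^x=F_s^x-F_{s-1}^x$. For small $c_0$ we have $|w_s^x|\le1/2$. Also $\sum_{s=1}^{2m}w_s^x=0$ along every sequence of states. Hence the numbers

$$\frac{1+\beta_{j,1}w_s^1+\beta_{j,2}w_s^2}{2m},\qquad s=1,\cdots,2m, \tag{3.8}$$

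are nonnegative and sum to one. The $s$th of them involves no state after $Z_s$. The length $\nu_j$ of the phase is the first $s$ at which their partial sum reaches an independent uniform variable on $(0,1)$.

Once the parameters, slots, signs $\beta$, coins, and uniform variables are fixed, this is a deterministic adaptive control scheme. In the next subsection, expectations also average over these choices.

### C. Proof of the Lower Bound

Let $\mathcal D$ be generated by $X_0,\cdots,X_n$, the phase lengths, and all the controls $u_{j,x}$. We call these controls *named*. The path seen by a reduction is $\mathcal D$-measurable. Let $p$ denote the whole array $(p_{x,u})$.

*Lemma 3.1:*

i) Given $\mathcal D$, the entries of $p$ are independent and have their usual beta posteriors. Moreover, $E[\alpha_{j,x}\mid\mathcal D]=0$.

ii) $E[\beta_{j,x}\mid\mathcal D,p]$ equals $w^x_{\nu_j}$, computed in phase $j$, if $j\le L$. It equals $0$ if $j=L+1$.

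iii) If $u$ is not named at $x\in\{1,2\}$, then $E[r(x,u)\mid\mathcal D,p]\le-1/2$.

*Proof:* Whichever sign $\alpha_{j,x}$ is chosen, $u_{j,x}$ is uniform among the controls not yet named at $x$. The names therefore contribute a constant factor to the joint density of $(p,\beta,\mathcal D)$, and they say nothing about the tie-breaking coins. That density is proportional to the product of the prior of $p$, the likelihood of the transitions, and

$$\prod_{j\le L}\big(1+\beta_{j,1}w^1_{\nu_j}+\beta_{j,2}w^2_{\nu_j}\big).$$

This gives ii). Summing over $\beta$ removes the last product, which gives the first claim of i). Consequently the $\psi_{i,x}$ are independent fair signs given $\mathcal D$, and the second claim follows.

For iii), the $L+1$ unused slots are placed uniformly among at least $3(L+1)$ unnamed controls. Their rewards are at most $1/2$, so the conditional mean is at most $\frac13\cdot\frac12-\frac23=-\frac12$. □

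*Lemma 3.2:* $EJ_n\ge L(f/2880-2m\eta)$.

*Proof:* By Lemma 3.1, the signs $\alpha$ and the last phase contribute nothing to $EJ_n$. The term $\eta$ costs at most $2m\eta$ in each other phase.

Fix $j\le L$ and let $N_s(x)=\#\{s'<s:Z_{s'}=x\}$. The signs $\beta$ contribute $\frac14E\sum_xN_{\nu_j}(x)w^x_{\nu_j}$. After $\beta$ is summed out, $\nu_j$ is uniform on $\{1,\cdots,2m\}$ and independent of $p$ and of the sequence $Z$, continued for $2m$ steps. Summation by parts gives

$$\frac1{2m}\sum_{s=1}^{2m}N_s(x)w_s^x=-\frac1{2m}\sum_{s=0}^{2m-1}1\{Z_s=x\}F_s^x .$$

Each $\varphi_s^x$ has mean zero given $Z_0,\cdots,Z_s$. So the contribution equals

$$\frac1{8m}\sum_sf_s\,E\big[\lambda_s1\{Z_s=1\}\big].$$

We have $\lambda_s\ge1/10$, $\mathcal P\{Z_s=1\}\ge1/18$ for $s\ge2$, and $\sum_{s\ge2}f_s\ge fm/2$. The contribution is therefore at least $f/2880$. □

*Lemma 3.3:* If $c_0$ is small and $C_1$ is large, then $E[\mu^\sigma\mid\mathcal D]\le0$ for every randomized stationary law $\sigma$.

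*Proof:* All expectations in this proof are conditional on $\mathcal D$. Put

$$\sigma_{j,x}=\sigma_x(u_{j,x}),\qquad \epsilon_x=1-\sum_j\sigma_{j,x},\qquad D=1-\sum_j\sigma_{j,1}\sigma_{j,2},\qquad s_1=\sum_{j\le L}\sigma_{j,1}.$$

We split (3.2) according to (3.5).

*Unnamed controls and the term $\eta$.* By Lemma 3.1 iii) and $z\ge3/20$, these contribute at most

$$-c(\epsilon_1+\epsilon_2)-c\,\eta s_1. \tag{3.9}$$

*The signs $\alpha$.* Harris's inequality [15] states that a bounded nondecreasing function and a bounded nonincreasing function of independent variables have nonpositive covariance. Apply it to $z(S)-3S/200$ and $E[\alpha_{j,x}\mid p]$. The latter has mean zero, so

$$E[z(S)\alpha_{j,x}]\le\tfrac3{200}E[S\alpha_{j,x}]=\tfrac3{200}\sum_{i<j}\sigma_{i,3-x}\,E[p_{i,3-x}\alpha_{j,x}].$$

For $i<j$, symmetry gives $E[\alpha_{j,x}\mid p_{i,3-x}]=-\kappa_j\psi_{i,3-x}$, where

$$\kappa_j=\frac1{j-1}E\Big|\sum_{i<j}\psi_{i,3-x}\Big|\ge\frac c{\sqrt L}.$$

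Furthermore, $E[p_{i,3-x}\psi_{i,3-x}]$ is the mean distance of $p_{i,3-x}$ from its median. It is at least $c/\sqrt M$, since the density is at most $C\sqrt M$. Thus the signs $\alpha$ contribute at most

$$-\frac c{\sqrt{ML}}\sum_{i\ne j}\sigma_{i,1}\sigma_{j,2}. \tag{3.10}$$

*The signs $\beta$.* Let $\bar S=ES$ and $\bar S_j=E[p_{j,1}+p_{j,2}]$. Fix $j\le L$ and $s\in\{\nu_j-1,\nu_j\}$.

Exactly one of $\varphi^1_s,\varphi_s^2$ appears in (3.7), say $\varphi_s^x$, and for it $Z_s\ne x$. The transition out of $Z_s$ carries no information about $p_{j,x}$. Hence, for both values of $s$, $\varphi_s^x$ is built from the posterior of $p_{j,x}$ given $\mathcal D$.

Apply (3.4) to $G(\cdot)=E[z(S)\mid p_{j,x}=\cdot\,]$. When $p_{j,x}$ is set to its mean, $S$ has mean $\bar S$ and variance $O(1/M)$. Also $|G'''|\le C\sigma_{j,x}$. Therefore

$$E[z(S)\varphi_s^x]=\sigma_{j,x}\big(z'(\bar S)+O(1/M)\big).$$

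In addition, $Ez(S)=z(\bar S)+O(1/M)$ and $\lambda_s=\lambda(\bar S_j)+O(1/M)$. Whatever the value of $Z_s$, it follows that

$$\sum_{x=1,2}\sigma_{j,x}E[z(S)F_s^x]=f_s\,\sigma_{j,1}\Big(z(\bar S)\big[\sigma_{j,2}\lambda(\bar S)-\lambda(\bar S_j)\big]+O(1/M)\Big). \tag{3.11}$$

The square bracket does not depend on $s$. It is $O(2-\sigma_{j,1}-\sigma_{j,2})$, because $|\bar S-\bar S_j|\le2-\sigma_{j,1}-\sigma_{j,2}$.

We have $\sum_j\sigma_{j,1}(1-\sigma_{j,2})\le D$. Since $\sum_j\sigma_{j,1}^2\ge2\sum_j\sigma_{j,1}\sigma_{j,2}-1$, we also have $\sum_j\sigma_{j,1}(1-\sigma_{j,1})\le2D$. Subtract (3.11) at $\nu_j-1$ from (3.11) at $\nu_j$, use $|f_s-f_{s-1}|=f/m$, and sum over $j\le L$. By Lemma 3.1 ii), the signs $\beta$ contribute at most

$$C\frac fmD+C\frac fMs_1. \tag{3.12}$$

Finally, $D\le\sum_{i\ne j}\sigma_{i,1}\sigma_{j,2}+\epsilon_1+\epsilon_2$. Adding (3.9), (3.10), and (3.12) gives

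$$E\mu^\sigma\le\Big(\frac{Cf}m-\frac c{\sqrt{ML}}\Big)D+\Big(\frac{Cf}M-c\eta\Big)s_1 .$$

By (3.3), both coefficients are negative when $c_0$ is small and $C_1$ is large. □

*Proof of Theorem 3.1:* Fix $c_0,C_1$ as in Lemma 3.3. The weights of a reduction are nonnegative and $\mathcal D$-measurable, so $E\sum_gT_n^g\mu^g\le0$. The same holds for weights on randomized laws.

Choose $C_2$ so large that $2m\eta\le f/5760$. By Lemma 3.2,

$$EJ_n\ge\frac{c_0L}{5760\sqrt{C_2m}}\ge cL^{3/4}\ge c\min\{\sqrt n,\ l^{3/4}\}.$$

Thus (3.1) holds on average over the random instance, and hence for some realization of it. □

## IV. The Reduction

The reduction treats rarely used and frequently used controls differently. Early uses of a control are set aside in closed loops, which are handled together with a square-root error. At the remaining times we maintain one slowly changing stationary law. Its changes are governed by *past* transitions, and the resulting bias is corrected with *future* transitions.

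### A. Preliminaries

A directed multigraph is *balanced* if in-degree equals out-degree at every vertex. The first lemma uses the stationary random tree that underlies the Markov chain tree theorem (cf. [12]).

*Lemma 4.1:* Let $\mathcal S\subset\{0,\cdots,n-1\}$ be selected by a fixed rule which decides whether $t\in\mathcal S$ from $X_0,U_0,\cdots,X_t,U_t$. Suppose that the edges $X_t\to X_{t+1}$, $t\in\mathcal S$, always form a balanced multigraph after at most one edge is added. Then there are weights $W^g\ge0$, computed from the path and summing to $|\mathcal S|$, such that in every $\tau$-regular model

$$E\Big|\sum_{t\in\mathcal S}r(X_t,U_t)-\sum_gW^g\mu^g\Big|\lesssim1+\sqrt{E|\mathcal S|}.$$

*Proof:* Label each edge $e$ with its control $u_e$, and give the added edge an arbitrary label. If $e$ leaves $x$, let $e^+$ be its endpoint and put $\xi_e=\delta_{e^+}-P(x,u_e)$.

Consider a component with $N\ge1$ edges. By balance it is strongly connected. A *configuration* consists of a root $o$ and an outgoing edge $e_x$ at each vertex $x$ of the component, such that these edges lead from every vertex to $o$. Draw a configuration uniformly. It has three properties.

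a) Given the edges, the admissible roots are the vertices of their unique cycle. Replacing $o$ by $e_o^+$ therefore preserves the joint distribution.

b) Given $o$ and the other edges, $e_o$ is uniform among the edges leaving $o$.

c) By a) and b), the distribution of $o$ is stationary for the random walk on the component. By balance it is proportional to the degree, so $e_o$ is uniform among all $N$ edges.

Let $g(x)=u_{e_x}$ on the component, and let $g$ be a fixed control elsewhere. Give each law $N$ times its probability. By (2.3),

$$r(o,u_{e_o})-\mu^g=\big[h^g(o)-h^g(e_o^+)\big]+\xi_{e_o}h^g .$$

The bracket has mean zero by a). For the last term, condition on $o$ and on the edges other than $e_o$, and use b) and (2.4). Then sum over components using c). The difference between the total reward of the edges and $\sum_gW^g\mu^g$ is at most

$$\sum_x\ \sup_{|A|\le V\le\tau}\Big|\sum_{e\text{ leaving }x}\xi_e\Big(A-\frac{r(x,u_e)+P(x,u_e)A}{1+P(x,u_e)V}\,V\Big)\Big| \tag{4.1}$$

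in absolute value. Deleting the added edge from this sum and from the reward, and rescaling the weights to total $|\mathcal S|$, costs $O(\tau)$.

For fixed $(A,V)$, the remaining terms, taken in time order, are martingale differences. They vanish at $(0,0)$. They are $C\tau$-Lipschitz in $(A,V)$ for the maximum norm, since the fraction lies in $[-1,1]$.

Divide $\mathcal S$ into consecutive blocks of $N_0=1+\lceil E|\mathcal S|\rceil$ times, padding the last block with zero terms. Conditionally on the start of a block, Azuma's inequality shows that its sum has sub-Gaussian increments in $(A,V)$, with scale $C\tau\sqrt{N_0}$ times the distance.

We use the following case of Dudley's inequality [16, Sec. 8.1]. Suppose a continuous process on a subset of $[-\tau,\tau]^{2k}$ vanishes at one point and has sub-Gaussian increments of scale $\varsigma$ times the maximum-norm distance. Then its expected absolute supremum is at most $C\varsigma\tau\sqrt k$.

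Each block therefore contributes $\lesssim\sqrt{N_0}$ in conditional mean. The expected number of nonempty blocks is at most 2. □

The next lemma estimates a small difference of hitting times by a number in $[0,1]$, with a bias of third order. It is an approximate Bernoulli factory in the spirit of [13].

*Lemma 4.2:* There is an integer $B\lesssim1$, depending only on $\tau$, with the following property. Let $\hat Q\in\mathcal Q_\tau$, let $x$ be a state, and let $\omega$ be a subprobability row vector. There is a $[0,1]$-valued function $b$ of $B$ samples from each row, determined by $\hat Q,x,\omega$, such that if the samples are drawn independently from any $Q\in\mathcal Q_\tau$, then

$$\big|Eb-\tfrac12-\omega(v_x^Q-v_x^{\hat Q})\big|\lesssim\|Q-\hat Q\|^3 .$$

*Proof:* Write $v=v_x^Q$ and $\hat v=v_x^{\hat Q}$. A subscript $\circ$ means that column $x$ is set to zero. Put $\Gamma=(I-\hat Q_\circ)^{-1}$ and $\Xi=(Q-\hat Q)_\circ$. Then $\|\Gamma\|\le\tau$ and $v-\hat v=\Gamma\Xi v$. Iterating,

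$$v-\hat v=\Gamma\Xi\hat v+(\Gamma\Xi)^2\hat v+(\Gamma\Xi)^3v. \tag{4.2}$$

The last term is at most $\tau^4\|\Xi\|^3$ in each coordinate.

One sample from each row forms a zero–one matrix with mean $Q$. From two independent such matrices $Q_1,Q_2$, form $\Xi_i=(Q_i-\hat Q)_\circ$ and

$$Y=\omega(\Gamma\Xi_1\hat v+\Gamma\Xi_1\Gamma\Xi_2\hat v).$$

Then $|Y|\le\Lambda:=6\tau^3$, and $EY$ is $\omega$ applied to the first two terms of (4.2). Draw a sign with conditional mean $Y/\Lambda$. Its mean $\zeta=EY/\Lambda$ satisfies $|\zeta|\le\|\Xi\|$.

Take $j=\lceil4\Lambda^2\rceil$ and $B=2(2j+1)$. Let $\mathrm{Maj}$ be the majority of $2j+1$ independent such signs. The derivative of $E\,\mathrm{Maj}$ in $\zeta$ is $2j+1$ times the probability that $2j$ signs are tied. Hence

$$E\,\mathrm{Maj}=\kappa\int_0^\zeta(1-s^2)^j\,ds,\qquad \kappa=(2j+1)\binom{2j}j4^{-j}\ge\sqrt j\ge2\Lambda .$$

It follows that $\frac12+\Lambda\,\mathrm{Maj}/\kappa$ lies in $[0,1]$, and that its mean is within $\Lambda j|\zeta|^3$ of $\frac12+EY$. Let $b$ be its conditional mean given the samples. □

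### B. Description of the Reduction

Let $R=\lceil\sqrt l\,\log 2l\rceil$. For a state–control pair $i$, let $N_t(i)$ be the number of its uses before time $t$. The $m$th *sample* of $i$ is the state that follows its $m$th use.

1) *Loops.* Scan the times in increasing order. Suppose $t$ is not in an earlier loop and $N_t(X_t,U_t)<R$. Then open a loop, which runs from $t$ up to, but not including, the next visit to the state $X_t$. Let $\mathcal S$ be the set of times before $n$ that lie in loops. Only the last loop can be unfinished, so Lemma 4.1 applies and assigns weights of total $|\mathcal S|$. Times outside loops are called *main times*.

2) *The working law.* Start with an arbitrary $g_0$, and put $g_{t+1}=g_t$ during loops. At a main time $t$, let $g_t'$ agree with $g_t$ except that $g_t'(X_t)=U_t$. With probability $a_t$, put $g_{t+1}=g_t'$; we then say that the state $X_t$ is *overwritten*. Otherwise put $g_{t+1}=g_t$. In either case, give weight $b_t$ to $g_t'$ and weight $1-b_t$ to $g_t$.

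3) *Choice of $a_t$.* A main time is *early* if some state has not yet been overwritten. At early times take $a_t=b_t=1$. The other main times are *late*.

At a late time, every pair $(y,g_t'(y))$ has at least $R$ samples. Let $\hat Q_t$ be a nearest point of $\mathcal Q_\tau$ to the matrix of the current empirical rows of these pairs. Define $\hat\rho_t,\hat H_t$ by (2.5), with $Q=\hat Q_t$ and $x=X_t$, and take

$$a_t=\frac{\hat\rho_t-\frac12}{\hat\rho_t+\tau-\hat H_t}\in\Big[\frac1{4\tau},1\Big]. \tag{4.3}$$

4) *Choice of $b_t$.* At a late time, take the function of Lemma 4.2 for $\hat Q_t$, $x=X_t$, and

$$\omega_t=(1-a_t)\delta_x+a_t1\{x\ne x_0\}\delta_{x_0}.$$

Evaluate it on the samples numbered $N_t(i)+1,\cdots,N_t(i)+B$ of each pair $i=(y,g_t'(y))$. If such a sample has not appeared by time $n$, replace it by an independent draw from the empirical row of $i$ at time $t$. The result is $b_t$.

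The weights are nonnegative and sum to $n$. Future samples affect the weights, but never the working law.

### C. Upper Bound on the *Error*

For the analysis, continue the control scheme and steps 1)–3) beyond time $n$. Realize the chain by giving each pair $i$ an infinite independent sequence of samples with distribution $P(i)$. Let $\mathcal F_t$ be generated by $X_0,U_0,\cdots,X_t,U_t$ and the coins of step 2) tossed before time $t$. Given $\mathcal F_t$, the unused samples are independent and keep their original distributions.

Let $Y_t=X_t$ at main times. During a loop, let $Y_t$ be the state at which it was opened. Then $Y_{t+1}=X_{t+1}$ if $t$ is a main time, and $Y_{t+1}=Y_t$ otherwise. The states at successive main times thus form a controlled chain with transition probabilities $P$, and (2.7) applies to it.

At a main time, put $Q_t=P^{g_t'}$ and $\Delta_t=\mu^{g_t'}-\mu^{g_t}$. Define $\rho_t,H_t$ by (2.5), with $Q=Q_t$ and $x=X_t$, and let

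$$b_t^*=(1-a_t)\rho_t-a_t(\tau-H_t).$$

*Lemma 4.3:* With both sums over main times $t<n$,

$$\Big|E\sum\big[r(X_t,U_t)-(1-b_t)\mu^{g_t}-b_t\mu^{g_t'}\big]-E\sum(b_t^*-b_t)\Delta_t\Big|\le8\tau .$$

*Proof:* Let $\Psi_t=h^{g_t}(Y_t)-(\tau+1)\mu^{g_t}$. Then $|\Psi_t|\le4\tau$, and $\Psi_{t+1}=\Psi_t$ when $t$ lies in a loop. At a main time, (2.3) and (2.6) give

$$r(X_t,U_t)-\mu^{g_t}+E[\Psi_{t+1}\mid\mathcal F_t]-\Psi_t=(1-a_t)\rho_t\Delta_t+a_t\big(1+H_t-(\tau+1)\big)\Delta_t=b_t^*\Delta_t .$$

Subtract $b_t\Delta_t$, sum over $t$, and take expectations. □

For a pair $i=(y,u)$, let $\varepsilon_i(m)$ be the $\ell_1$ distance between $P(i)$ and the empirical distribution of its first $m$ samples. Let $W_i(m)$ be the number of late times $t$ with $g_t'(y)=u$ and $N_t(i)=m$.

*Lemma 4.4:* For every pair $i$,

$$\text{i)}\ \ \sum_{m\ge R}E\big[\varepsilon_i(m)^3W_i(m)\big]\lesssim\frac1{\sqrt R},\qquad\quad \text{ii)}\ \ E\sup_{m\ge R}\varepsilon_i(m)W_i(m)\lesssim\frac{\log2R}{\sqrt R}.$$

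*Proof:* The times with $N_t(i)=m$, if there are any, form an interval. It begins at a stopping time at which $\varepsilon_i(m)$ is determined. The pair $i$ can be used only at the last time of this interval. So once $y$ is overwritten within it, at most one further time is counted in $W_i(m)$.

By (2.7) and Markov's inequality, any $\lceil2\tau\rceil+1$ consecutive main times include a visit to $y$ with conditional probability at least $1/2$. The first such visit overwrites $y$ with probability at least $1/(4\tau)$. Hence, conditionally on the beginning of the interval,

$$\mathcal P\{W_i(m)>w\}\le C\exp(-cw/\tau^2). \tag{4.4}$$

Hoeffding's inequality gives $E\varepsilon_i(m)^3\lesssim m^{-3/2}$. Together with (4.4), this proves i).

For ii), consider a block $R'\le m<2R'$. By Doob's inequality, the maximum of $\varepsilon_i(m)$ over the block has $L^2$ norm $\lesssim1/\sqrt{R'}$. By (4.4) and a union bound, the maximum of $W_i(m)$ has $L^2$ norm $\lesssim\log2R'$. Apply the Cauchy–Schwarz inequality and sum over $R'=R,2R,4R,\cdots$. □

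*Theorem 4.1:* For all $k,l,n$ and $\tau\ge k$, the reduction of Section IV-B has *error* $\lesssim l^{3/4}\sqrt{\log2l}$. Moreover,

$$K_n\le C\tau^C\min\{\sqrt n,\ l^{3/4}\sqrt{\log2l}\,\}. \tag{4.5}$$

*Proof:* At most $klR$ loops are opened, and each has conditional mean length at most $\tau$. By Lemma 4.1, the loops contribute $\lesssim\sqrt{lR}$ to the *error*.

By Lemma 4.3, it remains to bound $E\sum(b_t^*-b_t)\Delta_t$. The expected number of early times is at most $1+k\tau$. Since $|b_t^*|\le\tau$ and $|\Delta_t|\le2$, they contribute $\lesssim1$.

At a late time, let $\tilde b_t$ be computed like $b_t$, but from the true samples, whether or not they have appeared by time $n$. With sums over late times $t<n$, write

$$E\sum(b_t^*-b_t)\Delta_t=E\sum(b_t^*-\tilde b_t)\Delta_t+E\sum(\tilde b_t-b_t)\Delta_t=:\text{Term 1}+\text{Term 2}.$$

*Term 1.* The choice (4.3) makes $(1-a_t)\hat\rho_t-a_t(\tau-\hat H_t)=\frac12$. Hence

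$$b_t^*=\tfrac12+\omega_t\big(v_{X_t}^{Q_t}-v_{X_t}^{\hat Q_t}\big).$$

Given $\mathcal F_t$, the samples entering $\tilde b_t$ are independent draws from the rows of $Q_t$. Lemma 4.2 gives

$$\big|b_t^*-E[\tilde b_t\mid\mathcal F_t]\big|\lesssim\|Q_t-\hat Q_t\|^3 .$$

Since $Q_t\in\mathcal Q_\tau$, the distance $\|Q_t-\hat Q_t\|$ is at most twice the largest of the numbers $\varepsilon_i(N_t(i))$, where $i=(y,g_t'(y))$. As $\Delta_t$ is $\mathcal F_t$-measurable, Lemma 4.4 i) yields

$$|\text{Term 1}|\lesssim\sum_i\sum_{m\ge R}E\big[\varepsilon_i(m)^3W_i(m)\big]\lesssim\frac l{\sqrt R}.$$

*Term 2.* Given $\mathcal F_n$, the missing samples of $i$ are independent with distribution $P(i)$. Their replacements have a distribution within total variation distance $\varepsilon_i(N_t(i))$ of it. A sample of $i$ can be missing only if $N_t(i)>N_n(i)-B$. Thus

$$\big|E[\tilde b_t-b_t\mid\mathcal F_n]\big|\le B\sum_{i=(y,g_t'(y))}\varepsilon_i(N_t(i))\,1\{N_t(i)>N_n(i)-B\}.$$

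For each $i$, at most $B$ values of $N_t(i)$ satisfy the last condition. By Lemma 4.4 ii),

$$|\text{Term 2}|\le2B^2\sum_iE\sup_{m\ge R}\varepsilon_i(m)W_i(m)\lesssim\frac{l\log2R}{\sqrt R}.$$

Collecting the terms and using the choice of $R$, the *error* is

$$\lesssim\sqrt{lR}+\frac{l\log2R}{\sqrt R}\lesssim l^{3/4}\sqrt{\log2l}.$$

Lemma 4.1 with $\mathcal S=\{0,\cdots,n-1\}$ gives another reduction, whose *error* is $\lesssim\sqrt n$. The better of the two proves (4.5). □

Theorems 3.1 and 4.1 together give (1.3). The dependence on $l$ is caused by ignorance of the transition probabilities. If $P$ were known, one could omit the loops, treat every time as late, and take $\hat Q_t=Q_t$ and $b_t=\frac12$. Then $b_t^*=b_t$, and Lemma 4.3 would bound the *error* by $8\tau$ for all rewards simultaneously.

## V. Conclusions

We studied how accurately an arbitrary adaptive control scheme can be represented by stationary control laws when only its states and controls are seen. The translation scheme of [1] achieves a bound that is independent of time but of order $l^k$. For fixed $k\ge4$ and $\tau\ge12(k-3)$, and for $l\ge8$, the least *error* is of order exactly $\sqrt n$ when $6\le n\le l^{3/2}$. For all larger $n$ it lies between constant multiples of $l^{3/4}$ and $l^{3/4}\sqrt{\log l}$. In particular, no bounded identity of the form (1.2) holds uniformly in the size of the control set.

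The lower bound applies to every rule that knows neither the model nor the reward, including on-line rules such as the translation scheme. The rule giving the upper bound uses $\tau$ and the whole path, and it produces weights rather than a splitting of the path into Markov chains. We have not determined whether an on-line rule can do as well, whether the factor $\sqrt{\log l}$ is needed, or what the best dependence on $\tau$ is.
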